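\documentclass{article}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\E}{\mathbb{E}}

\title{Optimal Stopping of an $\alpha$-dimensional Bessel Bridge\\
with a Power Payoff: a Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We give a short proof of the theorem of Hobson and Liu which solves the optimal stopping
problem for an $\alpha$-dimensional Bessel bridge, pinned to zero at time $1$, with payoff
$x^n$. The proof covers all $\alpha,n>0$ and all starting points. It bounds the value by a
smooth function in which the pinning time is a free parameter, and it needs neither smooth
fit nor an estimate of the stopping boundary.
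\end{abstract}

\section{Introduction}

In this paper, we revisit the problem of stopping a Bessel bridge so as to maximize the
expectation of a power. Let $X$ be a Bessel bridge of dimension $\alpha>0$ which ends at zero
at time $1$, and let $n>0$. For $(t,x)\in[0,1)\times[0,\infty)$ the task is to compute
\[
   V(t,x)=\sup_{t\le\tau\le1}\E_{t,x}[X_\tau^n]
\]
and to exhibit a stopping time which attains the supremum. The choice $\alpha=3$, $n=1$
corresponds to a Brownian excursion with linear payoff.

The subject goes back to Shepp~\cite{Shepp}, who treated the Brownian bridge by a change of
time. Ekstr\"om and Wanntorp~\cite{EW} used a free boundary problem instead, and covered
powers of the reflected Brownian bridge, which is the case $\alpha=1$. Their verification
requires a lower bound on the boundary, and this was supplied by Baurdoux et
al.~\cite[Lemma~2.2]{BCSY}. Hobson and Liu~\cite[Theorem~3.6]{HL} then solved the problem for
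all $\alpha,n>0$: one should stop as soon as $X_s^2\ge Z(1-s)$, where $Z$ is the positive root
of an explicit power series. They paste a solution of the differential equation to the payoff
along the boundary and apply It\^o's formula to the pasted function. For the drift above the
boundary to have the correct sign they need $Z\ge(\alpha+n-2)/2$, and the proof of this
inequality, by three cases and several inductions, is the longest part of their argument.

Here we prove the theorem of~\cite{HL} without applying It\^o's formula to a pasted function
or to the payoff. Smooth fit, the lack of a second derivative at the boundary, and the lower
bound on $Z$ therefore play no part. We take the formula for the value below the boundary,
use it on the whole state space, and replace the pinning time $1$ by a parameter $T\ge1$. Each
$T$ gives a smooth upper bound for the value. The choice $T=1$ is sharp below the boundary,
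and for a starting point above it we increase $T$ until the shifted boundary passes through
that point.

The candidate solution is that of~\cite{HL}, and the method has several precedents. The case
$T=1$ is the argument of Beibel and Lerche~\cite{BL}, in which one maximizes the ratio of the
payoff to a positive martingale. It settles the starting points lying below the maximizer;
compare Ciss\'e et al.~\cite[Theorem~4.2]{CPT}. Choosing a majorant of the payoff to suit the
starting point is the basis of the numerical method of Christensen~\cite{Christensen}, and
Glover~\cite[Section~2]{Glover} notes that the value for a Brownian bridge with a bounded
random pinning time is at most the value for the latest possible pinning time. Our
contribution is the observation that shifting the pinning time in the Beibel--Lerche majorant
settles the entire stopping region. The complete proof is in Section~\ref{sec:general}, and
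it relies on none of these papers.

\section{Optimal stopping of a Brownian excursion}\label{sec:BE}

We first describe the result and the idea in the most familiar case. Throughout, $W$ is a
Brownian motion on a filtered probability space satisfying the usual conditions, and stopping
times refer to this filtration. The optimal rules will be hitting times, so the answers are
the same if one uses the filtration generated by the bridge.

\begin{definition}
Let $(t,x)\in[0,1)\times[0,\infty)$. A Brownian excursion started from $(t,x)$ is a
continuous, non-negative, adapted process $\{X_s\}_{t\le s\le1}$ with $X_t=x$ and
\[
   dX_s=\Big(\frac1{X_s}-\frac{X_s}{1-s}\Big)ds+dW_s,\qquad t<s<1.
\]
\end{definition}

The solution is expressed through the function
\[
   f(y)=\frac1y\int_0^y e^{u^2/2}\,du=\sum_{k\ge0}\frac{y^{2k}}{(2k+1)2^kk!},
   \qquad f(0)=1 .
\]
The idea is as follows. If $C$ maximizes $y/f(y)$, then for every $T\ge1$
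\[
   x\le\frac{C}{f(C)}\sqrt{T-s}\,f\Big(\frac{x}{\sqrt{T-s}}\Big),
\]
with equality on the curve $x=C\sqrt{T-s}$. The right-hand side has zero drift along an
excursion which ends at time $T$. It is increasing in $x$, and an excursion which ends at
time $1$ is pulled down at least as strongly, so along $X$ the drift is non-positive. Hence
nothing can be gained by waiting at a point of any of these curves, and together they cover
the region $x\ge C\sqrt{1-s}$.

\begin{theorem}[{Hobson and Liu~\cite[Theorem~2.3]{HL}}]\label{thm:BE}
The equation $e^{C^2/2}=2f(C)$ has exactly one positive solution $C$. For a Brownian
excursion started from $(t,x)\in[0,1)\times[0,\infty)$,
\[
   \sup_{t\le\tau\le1}\E_{t,x}[X_\tau]=
   \begin{cases}
      \dfrac{C}{f(C)}\sqrt{1-t}\,f\Big(\dfrac{x}{\sqrt{1-t}}\Big)
         &\text{if }x<C\sqrt{1-t},\\[2mm]
      x  &\text{if }x\ge C\sqrt{1-t},
   \end{cases}
\]
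and the supremum is attained by $\inf\{s\ge t:X_s\ge C\sqrt{1-s}\}$.
\end{theorem}

\begin{proof}
This is the case $\alpha=3$, $n=1$ of Lemma~\ref{lem:root} and Theorem~\ref{thm:main} below,
whose proofs do not use the present section. Indeed, $Q=X^2$ satisfies \eqref{eq:SDE} with
$\alpha=3$ by It\^o's formula, and \eqref{eq:psi} gives $A_k=1/((2k+1)2^kk!)$. Thus
$\psi(y^2)=f(y)$ and $F(y^2)=yf'(y)-f(y)=e^{y^2/2}-2f(y)$, so that $Z=C^2$.
\end{proof}

\section{Optimal stopping of an $\alpha$-dimensional Bessel bridge}\label{sec:general}

Fix $\alpha,n>0$. As in~\cite{HL} we work with the square $Q=X^2$ of the bridge, which allows
all dimensions to be treated together.

\begin{definition}
Let $(t,q)\in[0,1)\times[0,\infty)$. An $\alpha$-dimensional squared Bessel bridge started
from $(t,q)$ is a continuous, non-negative, adapted process $\{Q_s\}_{t\le s\le1}$ with
$Q_t=q$ and
\begin{equation}\label{eq:SDE}
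   dQ_s=\Big(\alpha-\frac{2Q_s}{1-s}\Big)ds+2\sqrt{Q_s}\,dW_s,\qquad t<s<1.
\end{equation}
\end{definition}

In these terms $V(t,x)=U(t,x^2)$, where
\[
   U(t,q)=\sup_{t\le\tau\le1}\E_{t,q}[Q_\tau^{n/2}].
\]
Define
\begin{equation}\label{eq:psi}
   \psi(y)=\sum_{k\ge0}A_ky^k,\qquad A_0=1,\qquad
   A_{k+1}=\frac{2k+n}{2(k+1)(2k+\alpha)}A_k .
\end{equation}
The coefficients are positive and $A_{k+1}/A_k\to0$. Hence $\psi$ is entire, and $\psi$ and
$\psi'$ are positive on $[0,\infty)$. On comparing coefficients of $y^k$, the recursion says
that
\begin{equation}\label{eq:ODE}
   2y\psi''(y)+(\alpha-y)\psi'(y)-\tfrac n2\psi(y)=0 .
\end{equation}
The boundary is determined by the series
\[
   F(y)=2y\psi'(y)-n\psi(y)=\sum_{k\ge0}(2k-n)A_ky^k .
\]

\begin{lemma}\label{lem:root}
The function $F$ has exactly one positive root $Z$. If $K=Z^{n/2}/\psi(Z)$, then
$y^{n/2}\le K\psi(y)$ for all $y\ge0$, with equality at $y=Z$.
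\end{lemma}

\begin{proof}
Let $G(u)=e^{-nu/2}\psi(e^u)=\sum_{k\ge0}A_ke^{(k-n/2)u}$ for $u\in\mathbb R$. Termwise
differentiation gives $G''>0$. Exponents of both signs occur, so $G(u)\to\infty$ as
$u\to\pm\infty$. Therefore $G$ has exactly one critical point, and attains its minimum there.
Since $2G'(u)=e^{-nu/2}F(e^u)$, this means that $F$ has exactly one positive root $Z$, and
that $Z$ minimizes $y^{-n/2}\psi(y)$ over $y>0$. The inequality at $y=0$ is clear.
\end{proof}

For $T\ge1$ define a smooth function on $[0,1)\times[0,\infty)$ by
\[
   H^T(s,q)=K(T-s)^{n/2}\,\psi\Big(\frac{q}{T-s}\Big).
\]
By Lemma~\ref{lem:root},
\begin{equation}\label{eq:majorant}
   q^{n/2}\le H^T(s,q),\qquad\text{with equality when }q=Z(T-s).
\end{equation}
The candidate value function of~\cite{HL} is
\[
   U^*(t,q)=
   \begin{cases}
      H^1(t,q)&\text{if }q<Z(1-t),\\
      q^{n/2} &\text{if }q\ge Z(1-t).
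   \end{cases}
\]

\begin{theorem}[{Hobson and Liu~\cite[Theorem~3.6]{HL}}]\label{thm:main}
Let $\alpha,n>0$ and $(t,q)\in[0,1)\times[0,\infty)$. Then $U(t,q)=U^*(t,q)$, and an optimal
stopping time is
\[
   \tau^*=\inf\{s\ge t:Q_s\ge Z(1-s)\}.
\]
\end{theorem}

\begin{proof}
Let $T\ge1$. Writing $y=q/(T-s)$ and using subscripts for partial derivatives, we have at
every point $(s,q)$ of the domain of $H^T$
\[
   H^T_s+\Big(\alpha-\frac{2q}{T-s}\Big)H^T_q+2qH^T_{qq}
   =K(T-s)^{\frac n2-1}\Big[2y\psi''(y)+(\alpha-y)\psi'(y)-\tfrac n2\psi(y)\Big]=0
\]
by \eqref{eq:ODE}. It\^o's formula and \eqref{eq:SDE} therefore give, for $s<1$,
\[
   dH^T(s,Q_s)=-2Q_s\Big(\frac1{1-s}-\frac1{T-s}\Big)H^T_q(s,Q_s)\,ds
               +2\sqrt{Q_s}\,H^T_q(s,Q_s)\,dW_s .
\]
Since $H^T_q>0$, the drift is non-positive, and it vanishes if $T=1$. For integers
$m>1/(1-t)$ let $\sigma_m=(1-\frac1m)\wedge\inf\{s\ge t:Q_s\ge q+m\}$. The integrands are
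bounded up to time $\sigma_m$, and $\sigma_m\uparrow1$ because $Q$ is continuous on $[t,1]$.
Hence, for every stopping time $\tau$ with values in $[t,1]$,
\begin{equation}\label{eq:stopped}
   \E_{t,q}\big[H^T(\tau\wedge\sigma_m,Q_{\tau\wedge\sigma_m})\big]\le H^T(t,q),
   \qquad\text{with equality if }T=1 .
\end{equation}

We first show that $U\le U^*$. By \eqref{eq:majorant}, \eqref{eq:stopped} and Fatou's lemma,
$\E_{t,q}[Q_\tau^{n/2}]\le H^T(t,q)$ for every such $\tau$. Thus
\[
   U(t,q)\le H^T(t,q)\qquad\text{for every }T\ge1 .
\]
If $q<Z(1-t)$, take $T=1$. If $q\ge Z(1-t)$, take $T=t+q/Z\ge1$, for which
$H^T(t,q)=q^{n/2}$ by \eqref{eq:majorant}. In both cases the bound is $U^*(t,q)$.

It remains to show that $\tau^*$ attains this bound. If $q\ge Z(1-t)$, then $\tau^*=t$ and
the payoff is $q^{n/2}$. Suppose that $q<Z(1-t)$. As $Q_1\ge0$ we have $\tau^*\le1$, and
$Q_{\tau^*}=Z(1-\tau^*)$ by continuity. Since $\psi$ is increasing,
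\begin{equation}\label{eq:bounded}
   0\le H^1(s,Q_s)\le Z^{n/2}(1-s)^{n/2}\qquad\text{for }t\le s\le\tau^*,\ s<1 .
\end{equation}
As $m\to\infty$ we have $H^1(\tau^*\wedge\sigma_m,Q_{\tau^*\wedge\sigma_m})\to
Q_{\tau^*}^{n/2}$. On $\{\tau^*<1\}$ this follows from the equality in \eqref{eq:majorant}.
On $\{\tau^*=1\}$ it follows from \eqref{eq:bounded}, because then $Q_{\tau^*}=0$. By
\eqref{eq:bounded} the convergence is bounded, so \eqref{eq:stopped} with $T=1$ yields
$\E_{t,q}[Q_{\tau^*}^{n/2}]=H^1(t,q)=U^*(t,q)$.
\end{proof}

\appendix
\section{The lower bound on the boundary}

The inequality $Z\ge(\alpha+n-2)/2$ of~\cite[Proposition~3.5]{HL} was not used above. For
completeness we note that it also follows, in strict form, from the convexity of $G$.

\begin{prop}
For all $\alpha,n>0$ the positive root of $F$ satisfies $Z>(\alpha+n-2)/2$.
\end{prop}

\begin{proof}
Differentiating $2G'(u)=e^{-nu/2}F(e^u)$ at $u=\log Z$ and using $G''>0$ gives $F'(Z)>0$. On
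the other hand, by \eqref{eq:ODE},
\[
   F'(y)+\tfrac12F(y)=2y\psi''(y)+(2-n+y)\psi'(y)-\tfrac n2\psi(y)
   =(2y+2-\alpha-n)\psi'(y).
\]
At $y=Z$ the left-hand side is positive, and so is $\psi'(Z)$.
\end{proof}

\end{document}
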